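# State Following (StaF) Control with Memory: The Optimal Learning Rate for Fully Actuated Linear Systems with Convex Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A memory-based state following (StaF) method is developed for the infinite horizon regulation of a known, fully actuated linear system. The running cost is a positive definite quadratic plus an unknown convex $C^2$ penalty, which is measured exactly, but only near the current state. The task is repeated from a fixed initial state.

The cost of the $k$th run is shown to be at most $1+Ck^{-4}$ times the optimal cost, so the total excess cost of all runs is bounded. The constant depends only on the norm of the normalized drift matrix. It is independent of the dimension, the radius of the neighborhood, and the penalty.

The exponent $4$ is optimal among dimension-free guarantees, even for randomized controllers with unlimited memory. Full actuation is necessary in the following sense: for every controllable underactuated linear system, the worst-case total excess cost of deterministic controllers diverges as the neighborhood shrinks.

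## 1. Introduction

An approximation of an optimal value function over a large region can require a prohibitive number of basis functions. The StaF method of Rosenfeld, Kamalapurkar and Dixon [1] restricts attention to a small neighborhood that moves with the state. Their Gradient Chase Theorem maintains a local approximation of a function that can be sampled. In optimal control, however, the value function cannot be sampled, and it depends on costs outside the neighborhood. The companion analysis [2] establishes ultimate boundedness under excitation and gain conditions, and [3] combines the local approximation with a regional one.

The conclusion of [1] observes that the method forgets what it has learned, and it proposes a version with memory as future work. This raises a basic question. If a controller can examine its problem only by moving the state, and pays for every movement, how quickly can it become optimal?

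This paper answers that question for fully actuated linear systems with an unknown convex penalty. Let $V$ be the optimal cost from a fixed initial state, and let $J_k$ be the cost of the $k$th run. A controller is constructed that uses exact measurements of the penalty and its first two derivatives at the current state, and achieves
$$J_k\le(1+Ck^{-4})V\qquad\text{for every }k\ge1 .$$
No bound on the penalty or its derivatives is assumed. Conversely, in sufficiently high dimension and with a sufficiently small neighborhood, every controller must spend a total of order $\epsilon^{-1/4}V$ on some problem before it is likely to produce a $(1+\epsilon)$-optimal run.

Previous efforts use different information. Time-distributed optimization [4] and methods of characteristics [5] evaluate the model along predicted trajectories. Real-time dynamic programming [6] learns over repeated runs in finite state spaces. Norm-optimal iterative learning control [7] combines stored feedforward signals with feedback during the run, as is done here, for quadratic tracking objectives. If a run is treated as one call to an optimization oracle, proximal methods for nonsmooth strongly convex problems give the rate $k^{-2}$, with a problem-dependent constant [8]. I know of no earlier learning rate for the present problem that is uniform in the penalty and the dimension.

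The construction uses Moreau's envelope [9] and Nesterov's acceleration [10], together with two further observations. The first is that the proximal image of a stored path can be followed by local feedback at almost no extra cost. The second is that integral feedback during a run reduces the effective condition number to its square root, in a manner compatible with acceleration. For linear equations, a similar double improvement is known for accelerated symmetric over-relaxation [11], which sweeps in both directions. Here the problem is nonlinear and the sweep moves only forward in time. The lower bound adapts the device of alternating the links of a hidden chain between two functions [12, 13].

Section 2 states the problem. Section 3 shows how a stored path is followed, and Section 4 bounds the number of centers needed to store it. Section 5 introduces the update law, and Section 6 proves the main theorem. Section 7 gives the matching lower bound. Section 8 treats varying initial states, and the Appendix treats underactuated systems.

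## 2. The StaF Problem with Memory

A penalty $\phi:\mathbb R^n\to[0,\infty)$ is *admissible* if it is convex and $C^2$, with $\phi(0)=0$. Consider
$$\dot x=Ax+u,\quad x(0)=x_0\ne0,\qquad J(x)=\int_0^\infty\big(|u|^2+q(x)\big)\,dt,\qquad q(x)=|x|^2+\phi(x).\tag{1}$$

This form covers $\dot x=Ax+Bu$ with running cost $x^TQx+\phi(x)+u^TRu$, whenever $Q$ and $R$ are positive definite and $B$ has rank $n$. To see this, put $G=BR^{-1}B^T$, use the coordinate $G^{-1/2}x$, and realize each velocity by its cheapest control. Let $\alpha$ be the least eigenvalue of $G^{1/2}QG^{1/2}$. Absorb the quadratic cost in excess of $\alpha|x|^2$ into the penalty, and rescale time by $\sqrt\alpha$. The drift matrix becomes $\alpha^{-1/2}G^{-1/2}AG^{1/2}$.

A *StaF controller of radius $r>0$* knows the dynamics and $x_0$. It assigns to every admissible $\phi$ a sequence of runs $x_1,x_2,\dots$, each starting at $x_0$, subject to the following locality condition:

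> If $\tilde\phi=\phi$ on the closed $r$-neighborhood of every state visited under $\phi$ up to some moment, including earlier runs, then the motions under $\phi$ and $\tilde\phi$ agree up to that moment.

There is no restriction on memory, computation, or the number of basis functions. A randomized controller is a random choice of such a controller. Write $J_k=J(x_k)$ and $V=V(x_0)=\inf J$. The *regret* is $\sum_k(J_k-V)$.

In Sections 2–6 and 8, $C$ denotes positive constants depending only on the operator norm $\|A\|$. For paths, $\|\cdot\|$ is the $L^2(0,\infty)$ norm. Put
$$X=\{x\in H^1(0,\infty;\mathbb R^n):x(0)=x_0\},\qquad E(x)=\|\dot x-Ax\|^2+\|x\|^2 .$$
The quadratic form $E$ is equivalent to $\|\cdot\|_{H^1}^2$, and $|x(0)|\le\|x\|_{H^1}$. The functional $J=E+\int\phi$ is strongly convex and lower semicontinuous on $X$, and it is finite at $e^{-t}x_0$. It therefore has a unique minimizer $x^*$, and
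$$|x_0|^2\le CV,\qquad E(x-x^*)\le J(x)-V.\tag{2}$$

Finally, let $\sigma(t)=t/(1+t)$. For $\delta\in H^1$ with $\delta(0)=0$, Hardy's inequality $\|\delta/t\|\le2\|\dot\delta\|$ gives
$$\|\delta/\sigma\|^2\le CE(\delta).\tag{3}$$

## 3. Feasibility of Following a Stored Path

A planned path may enter a region where the penalty is arbitrarily large, so it cannot safely be followed exactly. This section replaces it with a path that can be found while moving.

For $s>0$, the Moreau envelope of $\phi$ is
$$\phi_s(z)=\min_x\Big(\phi(x)+\frac{|x-z|^2}{2s}\Big).$$
The minimizer is the unique solution of $x+s\nabla\phi(x)=z$, and it satisfies $|x|\le|z|$. The function $\phi_s$ is convex, and its gradient $\nabla\phi_s(z)=\nabla\phi(x)$ is $1/s$-Lipschitz [9].

Fix $\tau\in(0,1]$ and put $s(t)=\tau^2\sigma(t)^2$. For a plan $z\in X$, define the *followed path* $x$ by
$$x(t)+s(t)\nabla\phi(x(t))=z(t).\tag{4}$$
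By the implicit function theorem, $x$ is locally in $H^1$. It is generated by the feedback
$$u=\big(I+s\nabla^2\phi(x)\big)^{-1}\big(\dot z-\dot s\nabla\phi(x)\big)-Ax.\tag{5}$$
Indeed, (5) says that $x+s\nabla\phi(x)-z$ is constant, and this quantity vanishes at $t=0$. In particular, the closed loop has exactly one solution.

Define
$$F_\tau(z)=E(z)+\int_0^\infty\phi_{s(t)}(z(t))\,dt,\qquad D_\tau(z)=\int_0^\infty\frac{|z-x|^2}{2s}\,dt=\frac{\tau^2}{2}\|\sigma\nabla\phi(x)\|^2 .$$
Then $F_\tau(z)=E(z)+\int\phi(x)+D_\tau(z)$, and $F_\tau\le J$. Using $x^*(t)$ as a competitor in the envelope, (3) gives
$$F_\tau(z)\le E(z)+V+C\tau^{-2}E(z-x^*)<\infty.\tag{6}$$
The properties of the envelope also give, for $\delta\in H^1$ with $\delta(0)=0$,
$$E(\delta)\le F_\tau(z+\delta)-F_\tau(z)-F_\tau'(z)\delta\le E(\delta)+\frac{\|\delta/\sigma\|^2}{2\tau^2}.\tag{7}$$
Here $F_\tau'(z)\delta=2E(z,\delta)+\int\langle\nabla\phi(x),\delta\rangle$, where $E(\cdot,\cdot)$ is the symmetric bilinear form of $E$.

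**Theorem 3.1.** *For every admissible $\phi$ and every $z\in X$, the followed path belongs to $X$ and satisfies*
$$J(x)+\tfrac12D_\tau(z)\le(1+C\tau^2)F_\tau(z).$$

**Proof.** Write $F=F_\tau(z)$ and $e=z-x=s\nabla\phi(x)$. By convexity,
$$\langle\dot x,\dot e\rangle=s\langle\dot x,\nabla^2\phi(x)\dot x\rangle+\dot s\,\frac{d}{dt}\phi(x)\ge\dot s\,\frac d{dt}\phi(x).$$
Also $|\dot z|^2\ge|\dot x|^2+2\langle\dot x,\dot e\rangle$. Integrate by parts on $[0,T]$, using $\dot s(0)=0$, $\dot s\ge0$ and $\ddot s\le2\tau^2$. Letting $T\to\infty$ gives
$$\|\dot x\|^2\le\|\dot z\|^2+4\tau^2\int_0^\infty\phi(x)\,dt\le\|\dot z\|^2+4\tau^2F.\tag{8}$$
Since $|x|\le|z|$, it follows that $x\in X$ and $\|x\|_{H^1}^2+\|z\|_{H^1}^2\le CF$.

A second integration by parts, with $e(0)=0$, yields
$$E(x)-E(z)=\|\dot x\|^2-\|\dot z\|^2-\int_0^\infty\langle b,e\rangle\,dt,$$
where $b=(A-A^T)(\dot x+\dot z)+(I+A^TA)(x+z)$. Now $\|b\|^2\le CF$ and $s\le\tau^2$, so
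$$\int|\langle b,e\rangle|\le\int\frac{|e|^2}{4s}+\int s|b|^2\le\tfrac12D_\tau(z)+C\tau^2F .$$
Together with (8), this gives $J(x)\le F-\frac12D_\tau(z)+C\tau^2F$. ∎

Since $J(x)\ge V$, Theorem 3.1 has the consequences
$$F_\tau(z)\ge(1-C\tau^2)V,\qquad \tfrac12D_\tau(z)\le(1+C\tau^2)F_\tau(z)-V.\tag{9}$$
The second inequality controls $\nabla\phi$ along good paths, although no bound on $\nabla\phi$ has been assumed.

## 4. Explicit Bound on the Number of Stored Centers

Plans will be stored as piecewise linear paths, whose vertices are called *centers*. Let $\tau\in\{1,\frac12,\frac14,\dots\}$ and $\xi(t)=t+\log t$, so that $\dot\xi=1/\sigma$.

Among the times at which $\xi$ is an integer, let $t_0$ be the last one not exceeding $\tau^2|x_0|^2/q(x_0)$. Let $t_{M+1}$ be the first one not less than $3+5\log(1/\tau)$. Let $t_1<\dots<t_M$ be the intermediate times at which $\xi\in\tau\mathbb Z$. Then
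$$M\le\frac C\tau\log\frac{2q(x_0)}{\tau|x_0|^2}.\tag{10}$$
Write $\sigma_i=\sigma(t_i)$. Since $d\log\sigma/d\xi=\dot\sigma\in(0,1]$,
$$\sigma_i\le\sigma_{i+1}\le e^\tau\sigma_i,\qquad\tau\sigma_i\le t_{i+1}-t_i\le e\tau\sigma_i.\tag{11}$$

Let $Y_\tau$ consist of the paths in $X$ that equal $x_0$ on $[0,t_0]$ and vanish after $t_{M+1}$. Let $S_\tau\subset Y_\tau$ consist of those that are affine on every $[t_i,t_{i+1}]$. By construction, $S_\tau\subset S_{\tau/2}$.

**Theorem 4.1.** *For every admissible $\phi$, $\ \min_{S_\tau}F_\tau\le(1+C\tau^2)V$.*

**Proof.** Let $R(t)$ be the cost of $x^*$ after time $t$. Multiply $x^*$ by a cutoff that falls linearly from $1$ to $0$ on $[t,t+1]$. Convexity gives $\phi(\chi x)\le\phi(x)$ for $0\le\chi\le1$, so the cost on this interval at most triples. Optimality implies $R(t)\le3(R(t)-R(t+1))$. Hence $R(t+1)\le\frac23R(t)$.

Cutting off at $t=\lceil5\log(1/\tau)\rceil$ therefore adds at most $3\tau^2V$ to the cost. Waiting at $x_0$ for time $t_0\le1$ before starting adds $t_0(|Ax_0|^2+q(x_0))$, which is at most $C\tau^2V$ by (2). The resulting path lies in $Y_\tau$. Thus the minimizer $z$ of $F_\tau$ on $Y_\tau$ satisfies $F_\tau(z)\le(1+C\tau^2)V$.

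By (9), its followed path satisfies $\|\sigma\nabla\phi(x)\|^2\le CV$. On $(t_0,t_{M+1})$, the Euler–Lagrange equation is
$$\ddot z=(A-A^T)\dot z+(I+A^TA)z+\tfrac12\nabla\phi(x).$$
Consequently, $\int_{t_0}^{t_{M+1}}\sigma^2|\ddot z|^2\le CV$.

Let $z+\delta\in S_\tau$ be the interpolant of $z$. On an interval of the grid with length $h$,
$$\int|\dot\delta|^2\le h^2\int|\ddot z|^2,\qquad\int|\delta|^2\le h^2\int|\dot\delta|^2 .$$
By (11), $E(\delta)+\tau^{-2}\|\delta/\sigma\|^2\le C\tau^2V$. Since $F_\tau'(z)\delta=0$, the result follows from (7). ∎

## 5. The Sweep Update Law

By (3) and (7), the condition number of $F_\tau$ in the norm $\sqrt E$ is $O(\tau^{-2})$. A gradient step between runs would therefore use a step size of order $\tau^2$. This section obtains the effect of a step size of order $\tau$ by revising the plan during the run.

Describe $z\in S_\tau$ by the coordinates $z_i=z(t_i)/\sqrt{\sigma_i}$ for $1\le i\le M$. Let $f$ denote $F_\tau$ in these coordinates. On coordinate vectors, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean.

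Let $\delta$ be a difference of two paths in $S_\tau$, and put $\delta_0=\delta_{M+1}=0$. By (11), up to absolute constant factors,
$$\|\delta/\sigma\|^2\asymp\tau|\delta|^2,\qquad\|\dot\delta\|^2\asymp\frac1\tau\sum_{i=0}^M\Big|\delta_i-\sqrt{\sigma_{i+1}/\sigma_i}\;\delta_{i+1}\Big|^2 .$$
Put $\gamma=1-\tau$. Since $\sqrt{\sigma_{i+1}/\sigma_i}-\gamma=O(\tau)$, inequalities (3) and (7) provide $L\ge1$, depending only on $\|A\|$, such that
$$f(z+\delta)\le f(z)+\langle\nabla f(z),\delta\rangle+\frac L{2\tau}|\delta|^2,\qquad\sum_{i=1}^M|\delta_i-\gamma\delta_{i+1}|^2\le L\tau E(\delta).\tag{12}$$

Given $z\in S_\tau$, a *sweep* is one run of the feedback (5) along the revised plan $\zeta\in S_\tau$ defined by
$$\zeta_i=z_i-\frac{\tau\gamma^2}{6L}\,p_{i-2},\qquad d_i=\nabla_if(\zeta),\qquad p_i=\gamma p_{i-1}+d_i,\tag{13}$$
with $p_i=d_i=0$ for $i\le0$. Its output is $y=\zeta-(\tau/L)d$.

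The rule is causal. By the formula for $F_\tau'$, the vector $d_i$ is an integral over $[t_{i-1},t_{i+1}]$ involving only $\zeta$, $\dot\zeta$ and the measured gradient $\nabla\phi(x(t))$. Thus $p_{i-2}$ is available at time $t_{i-1}$, which is when $\zeta_i$ is first needed.

Define
$$|d|_*=\sup_{E(\delta)\le1}\langle d,\delta\rangle,\qquad\lambda=\frac{\tau}{12L^2},\qquad\omega=\frac{\tau|d|^2}{4L}.$$

**Theorem 5.1.** *A sweep from $z$ satisfies $f(\zeta)\le f(y)+4\omega$. Moreover, for every $w\in S_\tau$,*
$$f(w)\ge f(y)+\omega+\langle d,w-z\rangle+\lambda|d|_*^2.\tag{14}$$

**Proof.** Convexity and (12) give
$$f(\zeta)-4\omega\le f(y)\le f(\zeta)-2\omega.\tag{15}$$
The recursion for $p$ yields
$$|p_i|^2-\gamma^2|p_{i-1}|^2=2\gamma^2\langle d_i,p_{i-2}\rangle+2\gamma\langle d_i,d_{i-1}\rangle+|d_i|^2 .$$
Sum over $i$ and use $1-\gamma^2\ge\tau$ to obtain
$$\tau|p|^2\le2\gamma^2\sum_i\langle d_i,p_{i-2}\rangle+3|d|^2 .$$
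By (13), this says
$$\langle d,z-\zeta\rangle\ge\frac{\tau^2}{12L}|p|^2-\omega.$$

Summation by parts and (12) give
$$\langle d,\delta\rangle=\sum_i\langle p_i,\delta_i-\gamma\delta_{i+1}\rangle\le|p|\sqrt{L\tau E(\delta)}.$$
Hence $|d|_*^2\le L\tau|p|^2$, and so $\langle d,z-\zeta\rangle\ge\lambda|d|_*^2-\omega$. Insert this and (15) into the convexity inequality
$$f(w)\ge f(\zeta)+\langle d,w-z\rangle+\langle d,z-\zeta\rangle$$
to obtain (14). ∎

Nesterov's argument [10] needs only an inequality of the form (14). The output $y$ need not come from a gradient step at $z$.

## 6. The Memory Chase Theorem

The controller operates in stages $\tau=1,\frac12,\frac14,\dots$. The first stage begins with the path that equals $x_0$ on $[0,1]$ and falls linearly to zero at the next grid time. This path lies in $S_1$ because $\xi(1)=1$. Each later stage begins with the last output of the preceding stage.

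Within a stage, let $y^0=v^0$ be the starting path. Put $m_0=\lceil\lambda^{-1/2}\rceil$ and $\theta_m=2/(m+m_0)$. For $m=1,\dots,\Lambda m_0$, perform these steps:

1. Set $z^m=(1-\theta_m)y^{m-1}+\theta_mv^{m-1}$.
2. Make one sweep from $z^m$, obtaining $\zeta^m$, $d^m$, $\omega_m$ and the output $y^m$.
3. Set $v^m=v^{m-1}-(2\lambda/\theta_m)g^m$, where $g^m$ solves $E(g^m,\delta)=\langle d^m,\delta\rangle$ for all coordinate vectors $\delta$.

The integer $\Lambda$ depends only on $\|A\|$ and is selected in the proof. Step 3 solves a known block tridiagonal system. The penalty enters only through $q(x_0)$ and its derivatives at the current state, so this is a StaF controller of every radius $r>0$.

**Theorem 6.1 (Memory Chase Theorem).** *For problem (1), in every dimension and with every admissible penalty, this controller satisfies*
$$J_k\le\Big(1+\frac C{k^4}\Big)V\quad(k\ge1),\qquad\sum_{k=1}^\infty(J_k-V)\le CV,$$
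*where $C$ depends only on $\|A\|$. After run $k$ it retains two paths, each with at most $Ck^2\log\big(2k\,q(x_0)/|x_0|^2\big)$ centers.*

**Proof.** Fix a stage. Let $\bar z$ minimize $f$, and put $\Delta_m=f(y^m)-f(\bar z)$. Combine (14) at $w=y^{m-1}$ and $w=\bar z$, with weights $1-\theta_m$ and $\theta_m$. Step 3 gives
$$\begin{aligned}(1-\theta_m)\Delta_{m-1}&\ge\Delta_m+\omega_m+\theta_m\langle d^m,\bar z-v^{m-1}\rangle+\lambda|d^m|_*^2\\&=\Delta_m+\omega_m+\frac{\theta_m^2}{4\lambda}\big(E(v^m-\bar z)-E(v^{m-1}-\bar z)\big).\end{aligned}$$
Divide by $\theta_m^2$ and telescope, using $(1-\theta_m)/\theta_m^2\le1/\theta_{m-1}^2$. Since $E(v^0-\bar z)\le\Delta_0$ by (7),
$$\Delta_m+\omega_m\le\frac{m_0^2+\lambda^{-1}}{(m+m_0)^2}\,\Delta_0\le\frac{2m_0^2}{(m+m_0)^2}\,\Delta_0.\tag{16}$$

Next, every stage will be shown to start with $\Delta_0\le C_1\tau^2V$, where $C_1$ does not depend on $\Lambda$. For the first stage, this follows from (2) and (6), because the starting path has $E\le C|x_0|^2$.

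Suppose a stage ends at a path $y$ with gap at most $\tau^2V$. Theorem 4.1 gives $F_\tau(y)\le(1+C\tau^2)V$, and then (9) gives $D_\tau(y)\le C\tau^2V$. Using the old followed path as a competitor in the new envelope,
$$F_{\tau/2}(y)\le F_\tau(y)+3D_\tau(y)\le(1+C\tau^2)V .$$
By (9), $\min F_{\tau/2}\ge(1-C\tau^2)V$. The next stage therefore starts with gap at most $C_1(\tau/2)^2V$, for a suitable $C_1$. Choose $\Lambda^2\ge2C_1$. By (16), a stage that starts with gap at most $C_1\tau^2V$ ends with gap at most $\tau^2V$, which completes the induction.

Theorem 5.1 and (16) now show that every plan actually used satisfies
$$f(\zeta^m)-f(\bar z)\le\Delta_m+4\omega_m\le8C_1\tau^2V .$$
By Theorems 3.1 and 4.1, every run in stage $\tau$ costs at most $(1+C\tau^2)V$.

The length of stage $\tau$ is comparable to $\tau^{-1/2}$, and these lengths grow geometrically. Hence run $k$ belongs to a stage with $\tau$ comparable to $k^{-2}$. This proves the bound on $J_k$. Summation gives the regret bound, and (10) gives the number of centers. ∎

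Theorem 6.1 also yields the approximation sought by the StaF method. By the principle of optimality, at every time $t$ the cost recorded over the remainder of run $k$ differs from the optimal value $V(x_k(t))$ by at most $CV(x_0)/k^4$. By (2), the controls satisfy $\|u_k-u^*\|^2\le CV(x_0)/k^4$.

## 7. Optimality of the Learning Rate

The next theorem permits a controller to spend its budget in any manner, including reversing direction or devoting entire runs to exploration.

**Theorem 7.1.** *There is an absolute constant $c>0$ with the following property. Let $A=0$, $T\ge1$ and $r>0$. There are a dimension $n$, bounded by a polynomial in $T$, and a state $x_0\in\mathbb R^n$, depending on $T$ and $r$, such that every randomized StaF controller of radius $r$ has an admissible $C^\infty$ penalty for which, with probability at least $9/10$,*
$$J_1+\dots+J_k\le TV\quad\Longrightarrow\quad J_k\ge(1+cT^{-4})V\qquad\text{for all }k.$$

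The proof places about $T^2$ hidden chains along the trajectory, each with about $T$ links. Consecutive links are visible in different windows. Completing one chain saves about $T^{-6}$ but costs about $T^{-1}$ in travel between its windows.

**Proof.** Replacing $\phi$ by $\rho^2\phi(\cdot/\rho)$ and $x_0$ by $\rho x_0$ multiplies distances by $\rho$ and costs by $\rho^2$. It therefore suffices to treat one positive radius. Constants in this proof are absolute. Put
$$N=\lceil82T\rceil,\quad K=\lceil C_2N^2\rceil,\quad\ell=1/K,\quad\delta=\ell/100,\quad h=\sqrt N\,\ell^2,\quad r=\delta h/4,$$
where $C_2\ge1$ is selected in Step 3.

*Step 1: the chains.* Let $\beta:\mathbb R\to[0,1]$ be smooth, supported in $[\frac18,\frac38]$, and equal to $1$ on $[\frac3{16},\frac5{16}]$. Divide $[1,2]$ into $K$ cells of length $\ell$. In cell $i$, define two windows
$$\beta_{i,\nu}(a)=\beta\Big(\frac{a-1}{\ell}-(i-1)-\frac\nu2\Big),\qquad\nu=0,1.$$
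The second index is read modulo $2$.

Let $W=\{w\in\mathbb R^N:1\ge w_1\ge\dots\ge w_N\ge0\}$. With $w_0=1$, define affine functions on $\mathbb R^N$ by
$$\mu_\nu(w)=\sum_{\substack{1\le j\le N\\ j\equiv\nu\ (\mathrm{mod}\ 2)}}(w_{j-1}-w_j).$$
Their coefficients lie in $\{0,\pm1\}$, they map $W$ into $[0,1]$, and $\mu_0+\mu_1=1-w_N$. For $w\in W$, set
$$G_i(a,w)=\eta\ell^2\sum_{\nu=0}^1\beta_{i,\nu}(a)^2\mu_\nu(w)^2 .$$

For a small absolute constant $\eta\in(0,1]$, the function $a^2+\sum_iG_i(a,w^i)$ is convex on $\mathbb R\times W^K$. To verify this, let $b$ be one window. The second derivative of $b(a)^2\mu^2$ in a direction $(\hat a,\hat\mu)$ is
$$2(b\hat\mu+2b'\mu\hat a)^2+(2bb''-6b'^2)\mu^2\hat a^2\ge-C\ell^{-2}\hat a^2 .$$
The windows have disjoint supports, so the term $a^2$ compensates.

Extend $G_i$ to all $w\in\mathbb R^N$ by
$$\tilde G_i(a,w)=\min_{v\in W}\Big(G_i(a,v)+\sum_{j=1}^N\big(|w_j-v_j|-\delta\big)_+\Big).$$
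Let $\psi_i$ be the convolution of $\tilde G_i$, in each variable, with a smooth even probability density supported in $[-\delta/2,\delta/2]$. Partial minimization and convolution preserve convexity, and the convolution changes $a^2$ only by a constant. Thus $a^2+\sum_i\psi_i(a,w^i)$ is smooth and convex.

Each $\psi_i$ is nonnegative. It vanishes when $w=(1,\dots,1)$, and also when $w\in W$ and $a\notin(1,2)$. It has the following further property, for $0\le j<N$.

**(P)** If $\operatorname{dist}(a,\operatorname{supp}\beta_{i,j+1})>\delta/2$ and $|w_l|\le\delta/2$ for all $l>j$, then $\psi_i(a,w)$ is unchanged when any of these $w_l$ is replaced by zero.

Indeed, setting $v_l=0$ for all $l>j$ keeps $v$ in $W$. The only difference $v_{l-1}-v_l$ that can increase has $l=j+1$, and its window is inactive throughout the convolution. The truncation also removes the terms $(|w_l-v_l|-\delta)_+$ for $l>j$. The minimum may therefore be restricted to truncated $v$, which proves (P).

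*Step 2: the random problem.* The state is $x=(a,y)$, where $y$ has coordinates $y_{i,j,l}$ with $i\le K$, $j\le N$ and $l\le P:=\lceil190KNT/r^2\rceil$. The dimension is polynomial in $T$. Choose indices $l(i,j)$ independently and uniformly, and set
$$w^i_j=y_{i,j,l(i,j)}/h,\qquad\phi(x)=3a^2+\sum_i\psi_i(a,w^i),\qquad x_0=(3,0).$$
This penalty is admissible. Every run of finite cost satisfies
$$J=18+\int_0^\infty\Big((\dot a+2a)^2+|\dot y|^2+|y|^2+\sum_i\psi_i\Big)dt.\tag{17}$$

For comparison, take $a=3e^{-2t}$. Raise all $w^i_j$ together from $0$ to $1$ before $a$ reaches $2$, and lower them together after $a$ reaches $1$. Keep the other coordinates at zero. Every $\psi_i$ vanishes on this path, so
$$18\le V\le18+CKNh^2\le18+(C/C_2)\ell^2.\tag{18}$$

*Step 3: unfinished chains are expensive.* Consider a run of finite cost on which $|w^i_N|\le\delta$ throughout. Let $I_i$ be the time interval from the first arrival of $a$ at the right end of cell $i$ to its first arrival at the left end. These intervals have disjoint interiors. The claim is that $I_i$ contributes at least $c\ell^3$ to the integral in (17).

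It may be assumed that $\int_{I_i}(\dot a+2a)^2\le\ell$. Since $a\ge1$ on $I_i$,
$$2|I_i|\le\int_{I_i}2a\le\ell+\sqrt{\ell|I_i|},$$
and hence $|I_i|\le\ell$.

Each window equals $1$ on the $\delta/2$-neighborhood of an interval of length $\ell/10$. Let $U_\nu\subset I_i$ be the set of times at which $a$ lies in that interval for window $\nu$. Since $a$ crosses the interval, and $a\le2$ there,
$$\ell/10\le\int_{U_\nu}|\dot a|\le4|U_\nu|+\sqrt{\ell|U_\nu|}.$$
Thus $|U_\nu|\ge c\ell$.

At a time in $U_\nu$, the inequality $\mu_\nu(w^i)\ge\frac14$ implies $\psi_i\ge\eta\ell^2/100$. To see this, consider any point in the convolution and any competitor $v$. Either the sum in the definition of $\tilde G_i$ is at least $\frac1{10}$, or
$$\mu_\nu(v)\ge\tfrac14-\tfrac32N\delta-\tfrac1{10}\ge\tfrac1{10}.$$
The claim follows if $\mu_\nu\ge\frac14$ throughout $U_\nu$ for either value of $\nu$.

Otherwise, $\mu_0<\frac14$ at one time in $I_i$ and $\mu_1<\frac14$ at another. Since $\mu_0+\mu_1\ge1-\delta$, the value of $\mu_0$ changes by at least $\frac13$. Its gradient has norm at most $\sqrt N$, so
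$$\int_{I_i}|\dot y|^2\ge\frac{h^2}{9N|I_i|}\ge\frac{\ell^3}9 .$$
This proves the claim.

A run on which at least $K/2$ chains satisfy $|w_N^i|\le\delta$ throughout therefore costs at least $18+c_1\ell^2$, where $c_1\in(0,1]$ is independent of $C_2$. Choose $C_2$ so that (18) gives $V\le18+c_1\ell^2/2\le19$. Such a run has
$$J\ge(1+c_1\ell^2/38)V\ge(1+cT^{-4})V.\tag{19}$$

*Step 4: most chains remain unfinished.* Fix a deterministic controller, and stop it when its accumulated cost reaches $19T$. Each completed run costs at least $18$, so at most $3T$ runs are begun.

Give chain $i$ a counter $j_i$, initially zero. The counter advances from $j<N$ to $j+1$ as soon as $a$ is within $\ell/16$ of $\operatorname{supp}\beta_{i,j+1}$. The pair $(i,j)$ is *opened* when the counter reaches $j$.

Between successive advances in one run, $a$ crosses the middle interval of length $\ell/8$ in cell $i$. This costs at least $\ell/2$, because $\dot a^2+4a^2\ge4|\dot a|$ there. Consequently,
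$$\sum_ij_i\le3TK+38TK=41TK .$$
At least half of the counters therefore remain below $N$.

A coordinate of $y$ is *touched* when its absolute value first reaches $r$. This contributes at least $r^2$ to that coordinate's part of $\int(|\dot y|^2+|y|^2)$. Hence at most $19T/r^2$ coordinates are touched before the stop, under any admissible penalty. Say that an *accident* occurs if, before the stop, some $y_{i,j,l(i,j)}$ is touched no later than $(i,j)$ is opened.

Suppose the first accident involves $(i,j)$. Let $\phi^{i,j}$ be the admissible penalty obtained by replacing $w_j^i$ with the constant $0$. Before the accident, all unopened variables have absolute value at most $2r/h=\delta/2$ throughout the sensing neighborhood. That neighborhood is also more than $\delta/2$ from the next window of chain $i$. By (P) and continuity, $\phi$ and $\phi^{i,j}$ agree on every neighborhood sensed up to the accident.

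By locality, the controller also touches $y_{i,j,l(i,j)}$ before its stop under $\phi^{i,j}$. But $\phi^{i,j}$ is independent of $l(i,j)$, so this event has probability at most $19T/(r^2P)$. A union bound over $(i,j)$ shows that an accident has probability at most $1/10$.

If there is no accident, at least $K/2$ chains satisfy $|w_N^i|\le\delta$ until the stop. Then (19) applies to every run completed within the budget $TV\le19T$. For a randomized controller, average over its randomness and select one member of the finite family of penalties. ∎

In particular, suppose a guarantee $J_k\le(1+\epsilon_k)V$ holds for all problems with $A=0$, and that $\epsilon_k\le b$ for all $k$. Taking $T=(1+b)k$ gives
$$\epsilon_k\ge c(1+b)^{-4}k^{-4}.$$
Taking $T=2$ shows that memory is necessary as well. A controller that starts afresh on every run has, on some problem, an expected regret that grows at least linearly with the number of runs.

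## 8. Application to Global Approximation

The stored paths can be reused when the initial state changes. Let $\Omega\subset\{x\ne0:q(x)\le1\}$, and let $P_\Omega(\delta)$ be the largest size of a $\delta$-separated subset of $\Omega$.

Maintain a list of base states, each with its own copy of the controller. If a run starts within $\delta$ of a base state, move to that state along a segment at unit speed and use its controller. Otherwise, add the initial state to the list and start a new copy.

**Proposition 8.1.** *For problem (1), any $\delta>0$, and any initial states $x^1,\dots,x^K\in\Omega$,*
$$\sum_{k=1}^K\big(J_k-V(x^k)\big)\le C\big(P_\Omega(\delta)+\delta K\big).$$
*After a base state has been used $m$ times, its latest recorded cost approximates $V$ to within $C(\delta+m^{-4})$ at every point of $\Omega$ within distance $\delta$ of it.*

**Proof.** By convexity, $q\le1$ on segments between points of $\Omega\cup\{0\}$, and these segments lie in the unit ball. Traversing one at unit speed costs at most $C$ times its length. Thus $V\le C$ on $\Omega$, and $V$ is $C$-Lipschitz there. Each transfer to a base state contributes at most $C\delta$ to the regret. There are at most $P_\Omega(\delta)$ base states, and Theorem 6.1 applies to each. ∎

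If $P_\Omega(\delta)=O(\delta^{-d})$, the choice $\delta=K^{-1/(d+1)}$ gives regret $O(K^{d/(d+1)})$. The exponent depends on the set of initial states rather than the ambient dimension. It is not claimed to be optimal.

## 9. Conclusion

For fully actuated linear systems with an unknown convex penalty, local measurements and two stored paths suffice to approach the optimal cost at the rate $k^{-4}$. The guarantee holds for every run and needs no excitation condition. Uniformly over dimensions, penalties and sensing radii, the total cost of learning a $(1+\epsilon)$-optimal control has the exact order $\epsilon^{-1/4}V$.

The results assume exact measurements and repeated infinite horizon runs. Measurement noise, nonlinear dynamics and nonconvex penalties are not treated.

## Appendix A. Underactuated Systems

An underactuated system cannot always turn away from a penalty when it first senses it. This rules out a regret bound that is independent of the radius.

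**Theorem A.1.** *Let $\dot x=Ax+Bu$ be controllable with $\operatorname{rank}B<n$, and use the cost in (1). There are a state $x_0$ and constants $c,C>0$, depending only on $(A,B)$, with the following property. For every $r\in(0,1)$ and every deterministic StaF controller of radius $r$, some admissible penalty has $V\le C$ and regret at least $cr^{-1/4}-C$.*

**Proof.** Choose a unit vector $\nu$ with $B^T\nu=0$, and put $h=\langle\nu,x\rangle$. Along any run, $\dot h=\langle A^T\nu,x\rangle$ is continuous and $\|\ddot h\|^2\le CJ$. Controllability implies that $A^T\nu$ is not a multiple of $\nu$. Thus $x_0$ can be chosen with $h(0)=0$ and $\dot h(0)>0$.

Let $x^\circ$ be the optimal path for $\phi=0$. Along it, $h$ is analytic and tends to zero. It therefore has a positive maximum $H$, attained at finitely many positive times. By controllability, there is a compactly supported trajectory from the origin that equals $-\nu$ at those times. Adding a small multiple of it to $x^\circ$ gives a path of finite cost with $h\le H_1$, for some $H_1\in(0,H)$. Every penalty that vanishes on $\{h\le H_1\}$ consequently has $V\le C$.

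Fix $H_2\in(H_1,H)$, and let $R$ be the controller's regret for $\phi=0$. It may be assumed finite. For this quadratic problem,
$$J-V=\|x-x^\circ\|^2+\|u-u^\circ\|^2\ge c\sup_t|x-x^\circ|^2 .$$
Each run with $h\le H_2$ throughout therefore has excess cost at least $c$. Some run must exceed $H_2$, and the total cost through the first such run is at most $C(R+1)$. The time spent in $\{h\ge H_1\}$ during these runs is also at most $C(R+1)$.

The moments of first passage through the levels of $[H_1,H_2]$ are mapped by $h$ onto that interval. Hence some level $b\in[H_1,H_2]$ is first reached, at a time $t_*$ of some run, with speed
$$v=\dot h(t_*)\ge\frac{c}{R+1}.$$

Now use the admissible penalty $\phi=v^4r^{-5}(h-b-r)_+^3$. By locality, the motion is unchanged up to that moment. If $J$ is the cost of that run under the new penalty, Taylor's formula gives
$$h(t_*+t)\ge b+vt-C\sqrt J\,t^{3/2}.$$
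If $C\sqrt J(4r/v)^{3/2}>r$, then $J\ge cv^3/r$. Otherwise $h(t_*+t)\ge b+2r$ for $3r/v\le t\le4r/v$, and the penalty alone costs at least $v^3/r$.

The new regret is therefore at least $c(R+1)^{-3}r^{-1}-C$. Either this quantity or $R$ is at least $cr^{-1/4}-C$. ∎
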